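# A short convergence proof for suitably initialized fixed point iteration in bilinear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wen and Zhang announced that normalized alternating least squares for a bilinear model becomes a contraction as the data record grows, with the true parameter as its unique fixed point. If all initial values are admitted, this is false: a 2×2 model has two attracting fixed points. We prove the theorem, for white noise and persistently exciting regressors, on an explicit neighbourhood of the true parameter and in a metric equivalent to the angle. The proof rests on one elementary inequality. The neighbourhood has the best possible order in the condition number, and for long records the data supply a point in it. For FIR Hammerstein systems with i.i.d. inputs and centred basis functions, only a hyperplane of initial values must be excluded.

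*Keywords:* Bilinear models; Alternating least squares; Fixed point; Contraction mapping; Hammerstein systems

## 1. Introduction

Cascades of linear dynamics (L) and static nonlinearities (N) often lead to regressions that are linear in each of two parameter vectors. Such regressions are commonly fitted by solving for the two vectors in turn, a method due to Narendra and Gallman [2].

Its convergence has long been studied. Stoica [3] showed that the unnormalized method can fail. Bai and Li [4] analysed the normalized method and obtained one-step convergence for FIR Hammerstein models with i.i.d. inputs. Li, Wen and Zhang [1] announced a contraction theorem for general bilinear models and applied it to LNL systems. In matrix sensing, the same iteration has been analysed for nearly isometric measurements [5], and a general local analysis through its derivative is given in [6].

This note seeks a simple proof of the theorem of [1]. **Read as a statement about all normalized initial values, that theorem is false** (Example 1). We therefore restrict the initial value. With this restriction, and with no bound on the condition number of the regressors, Theorem 2.1 gives every announced conclusion: contraction on a complete metric space, a unique fixed point there, convergence and consistency. No formula or spectral analysis for the derivative is needed. Beyond calculus and linear algebra, the proof uses only Banach's theorem and, for the noise, martingale convergence and Kronecker's lemma.

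Several ideas are borrowed. The closest work is that of Zhang and Zhang [7], building on [8], who exclude spurious critical points in symmetric matrix sensing through the angle between the residual and a tangent space. Lemma 2.2 turns this idea into a decrease estimate for one alternating step. Related gradient inequalities appear in [9,10]. The change of metric is a standard device from converses to Banach's theorem [11]. The initial value comes from overparametrization, as in [12], and the weights in Example 1 come from a symmetric example in [13].

The text of [1] available for this note ends in its Section 2.2. The theorem is therefore taken as announced in its abstract and at the start of its Section 2, and the iteration begun there is completed in the standard way.

Section 2 contains the model, the algorithm and the proof. Section 3 treats block-oriented systems, Section 4 shows that the restrictions are needed, and Section 5 concludes.

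## 2. Bilinear models and the fixed point theorem

We first reduce the algorithm to weighted rank-one approximation. We then show that each noise-free step reduces the error by a definite factor, and deduce the contraction property.

### 2.1. Bilinear models

Consider
$$y_i=\phi^i d+b'\Psi^i a+v_i,\qquad i=1,\dots,N, \tag{1}$$
with unknown $d\in\mathbb R^r$ and nonzero $b\in\mathbb R^M$, $a\in\mathbb R^L$. The term $\phi^id$ may be absent. In stacked form, $Y=\mathcal Gd+A\gamma+v$ with $\gamma=b\otimes a$.

**Assumption 1.** The $v_i$ are i.i.d. with zero mean and finite variance. Each $v_i$ is independent of the collection of earlier noises and of regressors up to time $i$.

**Assumption 2.** There are constants $0<\rho_1\le\rho_2$ such that, almost surely, for all large $N$,
$$\rho_1I\le \tfrac1N[\mathcal G\ A]'[\mathcal G\ A]\le\rho_2I .$$

**Assumption 3.** One of $b,a$ has known norm and a positive first nonzero entry.

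**Remark 1.** These are the assumptions of [1], with the independence of noise and regressors made explicit and the rank condition in the uniform form of [1, Remark 1]. The regressors may contain past outputs, and their Gram matrix need not converge.

Put
$$\kappa=\frac{\rho_2}{\rho_1},\qquad \delta=\frac{\kappa-1}{\kappa+1}<1,\qquad \Gamma=ba'.$$
For $M\times L$ matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

### 2.2. Iterative identification algorithm

Let $(\hat d,\hat\gamma)$ be the ordinary least squares estimate of $(d,\gamma)$. Eliminating $\hat\gamma$ from the normal equations gives formula (7) of [1] for $\hat d$. Starting from $x=\hat b(k)$, one iteration is as follows.

1. Choose $z=\hat a(k)$ to minimize $\|Y-\mathcal G\hat d-A(x\otimes z)\|$.
2. Keep this $z$ and minimize the same quantity over $x$.
3. Normalize according to Assumption 3 to obtain $\hat b(k+1)=\mathcal F(\hat b(k))$.

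Step 3 only fixes scale and sign. We therefore regard $\mathcal F$ as a map on lines through the origin, with the angle $\angle(x,\tilde x)\in[0,\pi/2]$ as distance, and write $\theta(x)=\angle(x,b)$.

Arrange $\hat\gamma$ as an $M\times L$ matrix $\hat\Gamma=\Gamma+E$. Define a self-adjoint operator $H$ by
$$\langle Z,W\rangle_H=\langle Z,HW\rangle=\frac{2}{(\rho_1+\rho_2)N}\sum_{i=1}^N\langle\Psi^i,Z\rangle\langle\Psi^i,W\rangle .$$
For large $N$ its eigenvalues lie in $[1-\delta,1+\delta]$, so
$$|\langle Z,W\rangle_H-\langle Z,W\rangle|\le\delta\|Z\|\|W\|. \tag{2}$$

The residual $Y-\mathcal G\hat d-A\hat\gamma$ is orthogonal to the range of $A$. Hence Steps 1 and 2 alternately minimize
$$\|\Gamma+E-xz'\|_H. \tag{3}$$
We write $\mathcal F_E$ to display the dependence on $E$. Each step solves a positive definite linear system. Thus $\mathcal F_E(x)$ is smooth in $(x,H,E)$ on the open set where $H$ is positive definite and both steps return nonzero vectors.

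### 2.3. Convergence analysis

**Lemma 2.1.** *Under Assumptions 1 and 2, $\hat d\to d$ and $E\to0$ almost surely.*

**Proof.** Let $\varphi_i$ be row $i$ of $[\mathcal G\ A]$. Assumption 2 gives $\sum_{i\le N}\|\varphi_i\|^2=O(N)$, so $\sum_i\|\varphi_i\|^2/i^2<\infty$ by summation by parts. Stop the series $\sum_i\varphi_iv_i/i$ just before $\sum_{j\le i}\|\varphi_j\|^2/j^2$ exceeds a given integer. The result is an $L^2$-bounded martingale, so it converges. As the integer is arbitrary, the series itself converges almost surely. Kronecker's lemma gives $N^{-1}\sum_{i\le N}\varphi_iv_i\to0$, and the least squares error is at most $1/\rho_1$ times the norm of this vector. ∎

Define the noise-free error $e(x)=\min_z\|\Gamma-xz'\|_H$. In the Frobenius norm this minimum is $\|\Gamma\|\sin\theta(x)$, so
$$\sqrt{1-\delta}\,\|\Gamma\|\sin\theta(x)\le e(x)\le\sqrt{1+\delta}\,\|\Gamma\|\sin\theta(x). \tag{4}$$

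**Lemma 2.2.** *If (2) holds and $\cos\theta(x)>\delta$, then $\mathcal F_0(x)$ is defined and*
$$e(\mathcal F_0(x))^2\le(1-\eta^2)\,e(x)^2,\qquad \eta=\frac{\cos\theta(x)-\delta}{1+\delta}.$$
*In particular, $b$ is the unique fixed point of $\mathcal F_0$ with $\cos\theta>\delta$.*

**Proof.** Take $\|x\|=1$ and $x'b>0$, and write $\theta=\theta(x)$. By (2),
$$\langle\Gamma,xa'\rangle_H\ge\|a\|^2\|b\|(\cos\theta-\delta)>0.$$
So Step 1, and then Step 2, leaves a residual smaller than $\|\Gamma\|_H$. Neither step returns zero.

Let $z$ be the result of Step 1 and put $R=\Gamma-xz'$. We may assume $R\ne0$. Let $P,Q$ be the orthogonal projectors onto $x^\perp,z^\perp$. Split $R$ into three Frobenius-orthogonal parts:
$$R=U+V+PRQ,\qquad U=(I-P)R,\quad V=PR(I-Q).$$
Since $RQ=b(Qa)'$, we have $\|PRQ\|=\|RQ\|\sin\theta\le\|R\|\sin\theta$. Hence $S=U+V$ satisfies $\|S\|\ge\|R\|\cos\theta$.

The matrix $U$ has the form $xw'$, so the optimality of $z$ gives $\langle R,U\rangle_H=0$. By (2),
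$$\langle R,V\rangle_H=\langle R,S\rangle_H\ge\|S\|^2-\delta\|R\|\|S\|\ge(\cos\theta-\delta)\|R\|\|S\|>0 .$$
Thus $V\neq0$, and $\|S\|\ge\|V\|$ gives $\langle R,V\rangle_H\ge\eta\|R\|_H\|V\|_H$.

The matrix $V$ has the form $wz'$, so every residual $R-tV$ is available to Step 2. Therefore
$$e(\mathcal F_0(x))^2\le\min_t\|R-tV\|_H^2\le(1-\eta^2)\|R\|_H^2=(1-\eta^2)e(x)^2.$$
The last assertion follows because $e$ vanishes only at $b$. ∎

**Theorem 2.1.** *Let Assumptions 1–3 hold and fix $0<s<2/(\kappa+1)$. There are constants $\lambda<1$ and $C$, depending only on $s,\kappa,\Gamma$, such that almost surely the following hold for all large $N$.*

1. *$\mathcal F$ maps a compact set $X\supseteq\{x:\sin\theta(x)\le s\}$ into itself. It is a contraction with constant $\lambda$ for a metric $D$ on $X$ with $\angle\le D\le C\angle$. Both $X$ and $D$ may depend on the data.*
2. *$\mathcal F$ has exactly one fixed point $\hat b_N$ in $X$, and $\hat b(k)\to\hat b_N$ geometrically for every $\hat b(0)\in X$.*
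3. *$\theta(\hat b_N)=O(\|E\|)$, so $\hat b_N\to b$ as $N\to\infty$.*
4. *Any column of $\hat\Gamma$ of largest norm lies in $X$ and can serve as $\hat b(0)$.*

**Proof.** All constants below are uniform over the compact set of operators $H$ satisfying (2). By Lemma 2.1 we may take $E$ as small as we wish.

*The set.* Put $\ell=\sqrt{1+\delta}\,\|\Gamma\|s$ and $X=\{x:e(x)\le\ell\}$. By (4), $X$ contains $\{\sin\theta\le s\}$. Since $s<1-\delta$, (4) also shows that on $X$
$$\sin^2\theta\le\kappa s^2<1-\delta^2.$$
Lemma 2.2 therefore gives $q<1$ with $e(\mathcal F_0(x))\le q\,e(x)$ on $X$. Hence
$$\sin\theta(\mathcal F_0^k(x))\le\sqrt\kappa\,q^k\sin\theta(x),\qquad x\in X. \tag{5}$$
The pairs $(x,H)$ with $x\in X$ form a compact set, and $q\ell<\ell$. So for small $E$, the map $\mathcal F_E$ is defined on $X$ and sends $X$ into itself. Being smooth, it is Lipschitz there in $x$ and in $E$, with some constant $\Lambda\ge1$.

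*The metric.* Choose $m\ge1$ with $\sqrt\kappa q^m\le1/4$. By (5), $\mathcal F_0^m$ fixes $b$, and its derivative there has norm at most $1/4$. By continuity there is a convex ball $B\subseteq X$ about $b$ on which the derivative of $\mathcal F_E^m$ has norm at most $1/2$ for all small $E$.

By (5) again, some iterate $\mathcal F_0^n$ sends $X$ into the concentric ball of half the radius. For small $E$ we then have $\mathcal F_E^n(X)\subseteq B$. As $X$ is invariant, $\mathcal F_E^k(X)\subseteq B$ for all $k\ge n$.

After the first $n$ steps, every $m$ further steps thus at least halve the distance between two orbits. With $\lambda=2^{-1/m}$ and $C=(\Lambda/\lambda)^{n+m}$, the metric
$$D(x,\tilde x)=\sup_{k\ge0}\lambda^{-k}\angle\big(\mathcal F_E^k(x),\mathcal F_E^k(\tilde x)\big)$$
therefore satisfies $\angle\le D\le C\angle$. Shifting $k$ gives $D(\mathcal F_E(x),\mathcal F_E(\tilde x))\le\lambda D(x,\tilde x)$, which proves part 1.

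*The fixed point.* The space $(X,D)$ is complete, so Banach's theorem gives part 2. Since $\mathcal F_0(b)=b$, part 3 follows from
$$\theta(\hat b_N)\le\frac{D(b,\mathcal F_E(b))}{1-\lambda}\le\frac{C\Lambda}{1-\lambda}\|E\|.$$
Finally, a largest column of $\hat\Gamma$ has norm at least $\|\hat\Gamma\|/\sqrt L$ and lies within $\|E\|$ of the line of $b$. For this column $\sin\theta\le\sqrt L\|E\|/\|\hat\Gamma\|\to0$, which proves part 4. ∎

**Remark 2.** The product $\hat b(k)\hat a(k)'$ is a continuous function of $H$, $E$ and the line of $\hat b(k)$. It therefore tends to $ba'$ as $k\to\infty$ and then $N\to\infty$. Assumption 3 then recovers $b$ and $a$, provided the sign is read from an entry whose true value is positive.

## 3. Application to block-oriented systems

Theorem 2.1 applies to any bilinear representation of an LNL system that satisfies Assumptions 1–3, whatever basis or kernel functions describe the nonlinearity. With more structure, almost every initial value works.

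**Theorem 3.1.** *Let Assumptions 1–3 hold, and suppose $A'A/N\to\Sigma_1\otimes\Sigma_2$ almost surely, with positive definite factors of sizes $M$ and $L$. Fix $0<c<b'\Sigma_1b/\|b\|$ and let*
$$X_c=\{x:|x'\Sigma_1b|\ge c\|x\|\}.$$
*Almost surely, for all large $N$, $\mathcal F$ is a contraction of $X_c$ in the angle metric. Its contraction constant tends to $0$ and its fixed point tends to $b$.*

**Proof.** In the limit $E=0$, and $\langle xz',\tilde x\tilde z'\rangle_H$ is proportional to $(x'\Sigma_1\tilde x)(z'\Sigma_2\tilde z)$. Step 1 returns $(x'\Sigma_1b/x'\Sigma_1x)\,a$. When this is nonzero, Step 2 returns a nonzero multiple of $b$.

By smoothness, $\mathcal F$ tends in $C^1$ to the constant map $b$ on a compact neighbourhood of $X_c$. As $b$ is interior to $X_c$, this set is eventually invariant. The Lipschitz constant tends to zero: use the derivative for nearby points, and the diameter of the image for all other pairs. Banach's theorem completes the proof. ∎

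Consider the Hammerstein system
$$y_i=\sum_{j=1}^M b_j\sum_{l=1}^L a_l\,g_l(u_{i-j+1})+v_i. \tag{6}$$
Suppose the input is i.i.d. and independent of the noise, and the $g_l(u_i)$ have zero mean and positive definite covariance $\Sigma_2$. The ergodic theorem gives $A'A/N\to I\otimes\Sigma_2$. So any fixed $\hat b(0)$ with $b'\hat b(0)\ne0$ is admissible for large $N$. This is the one-step phenomenon of [4], stated as a contraction.

## 4. Examples

Here $e_1,e_2,\dots$ denote coordinate vectors.

**Example 1 (the unrestricted theorem is false).** Let $b=a=(1,1)'$ and $w>1$. Let $(\phi^i,\Psi^i)$ run periodically through
$$(1,0),\quad(0,\sqrt w\,e_1e_1'),\quad(0,e_1e_2'),\quad(0,e_2e_1'),\quad(0,\sqrt w\,e_2e_2').$$
The normalized Gram matrix tends to $\frac15\operatorname{diag}(1,w,1,1,w)$, so Assumptions 1–3 hold with any centred i.i.d. noise of finite variance. The square of (3) tends to a multiple of
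$$w(x_1z_1-1)^2+(x_1z_2-1)^2+(x_2z_1-1)^2+w(x_2z_2-1)^2.$$
For $x=(1,t)'$, Step 1 gives $z_1=(w+t)/(w+t^2)$ and $z_2=(1+wt)/(1+wt^2)$. By symmetry, the limiting iteration acts on the slope $t$ as $f\circ f$, where
$$f(t)=\frac{(1+wt)(w+t^2)}{(w+t)(1+wt^2)}.$$
Now $f(1)=1$ and $f(-1)=-1$. So $(1,-1)'$ is a second fixed point, with the same norm and first entry as $b$. No metric makes the limiting map a contraction on a set containing both.

For $w=4$, the derivative of $f$ is $-3/5$ at $1$ and $7/15$ at $-1$, so both points attract. With noise, $\mathcal F$ tends almost surely in $C^1$ to $f\circ f$ near these points. For large $N$ it therefore contracts a fixed interval about each into itself. An open set of initial values thus leads to the wrong answer, however long the record.

**Remark 3.** The same failure occurs for (6) with $M=L=2$. Let $\sigma_i$ be the square wave with five values $+1$ followed by five values $-1$. Take a four-level input with $g_1(u_i)=\sigma_i$ and $g_2(u_i)=(-1)^i\sigma_i$. The lag-one autocorrelations are $\pm3/5$, and the cross-correlations at lags $0,\pm1$ vanish. For $b=(1,0)'$ and $a=(1,1)'$, the coordinates $(x_1+x_2,\,x_1-x_2)$ give the cost of Example 1 with $w=4$. The false attractor is the pure delay $(0,1)'$.

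The remaining examples concern $\mathcal F_0$. Every positive definite $H$ arises, up to scale, as the limiting Gram operator of periodic regressors: cycle through the rows of $H^{1/2}$.

**Example 2 (the threshold in Lemma 2.2 is sharp).** This is an asymmetric counterpart of the threshold in [7]. Given $0\le c<\delta$, put
$$b=(c,\sqrt{1-c^2})',\quad a=e_2,\quad x=e_1,\quad z=\zeta e_1,\quad \zeta^2=\frac{\delta^2-c^2}{1-\delta^2}.$$
Let $R=ba'-xz'$, and let $S$ be $R$ with its $(2,2)$ entry set to zero. Then $\|S\|^2=\zeta^2+c^2=\delta^2\|R\|^2$, so some orthogonal reflection $O$ sends $R$ to $S/\delta$.

The operator $H=I-\delta O$ satisfies (2), and $HR=R-S$ is a multiple of $e_2e_2'$. The normal equations of both steps therefore hold at $(x,z)$. Thus $x$ is a false fixed point with $\cos\theta(x)=c$.

**Example 3 (the order $1/\kappa$ and the change of metric are needed).** Let $M=3$, $L=2$ and $\Gamma=e_1e_1'$. Up to scale, let $\|Z\|_H^2=\sum_j\mu_j(Z)^2$, where
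$$\begin{aligned}
\mu_1&=Z_{12}+Z_{21}-\varepsilon Z_{11}-Z_{22}/\varepsilon,&\mu_2&=Z_{11},&\mu_3&=Z_{21}-Z_{22}/\varepsilon,\\
\mu_4&=Z_{12}-Z_{21}-Z_{31}/\varepsilon,&\mu_5&=Z_{31}/\varepsilon,&\mu_6&=Z_{32}.
\end{aligned}$$
The inverse of $Z\mapsto\mu$ stays bounded as $\varepsilon\to0$, because
$$Z_{12}=\mu_1-\mu_3+\varepsilon\mu_2,\qquad Z_{21}=Z_{12}-\mu_4-\mu_5,\qquad Z_{22}=\varepsilon(Z_{21}-\mu_3).$$
So the condition number $\kappa$ of $H$ is $O(\varepsilon^{-2})$. Comparing $e_3e_1'$ with $e_3e_2'$ shows that this order is exact.

Put $x_*=(1,\varepsilon,0)'$ and $z_*=(1,\varepsilon)'$. The forms $\mu_2,\dots,\mu_6$ agree on $x_*z_*'$ and $\Gamma$. The remaining form,
$$\mu_1(xz')=-(x_2-\varepsilon x_1)(z_2-\varepsilon z_1)/\varepsilon,$$
vanishes whenever $x=x_*$ or $z=z_*$. Hence $x_*$ is a false fixed point.

Start from $x=(1,0,t\varepsilon^2)'$ with $1\le t\le3$, and write $z=(1+\varepsilon\alpha,\varepsilon\beta)'$. The squared cost divided by $\varepsilon^2$ is a quadratic in $(\alpha,\beta)$ whose coefficients tend to those of
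$$\alpha^2+\beta^2+(\beta-t)^2+t^2.$$
So Step 1 gives $z_2/(\varepsilon z_1)\to t/2$, uniformly in $t$. For small $\varepsilon$, the intermediate value theorem yields a $t$ with $z$ parallel to $z_*$, and then $\mathcal F_0(x)=x_*$. This initial value is within an angle $3\varepsilon^2=O(1/\kappa)$ of $b$.

Finally, the residual vanishes at $(b,a)$, so the derivative of $\mathcal F_0$ at $b$ is found by applying Steps 1 and 2 to the linearized residual. Write its rows as $(\alpha,\beta)$, $(p,0)$ and $(\varepsilon\tau,0)$. Its squared norm tends to
$$\alpha^2+(\beta+p)^2+p^2+(\beta-p-\tau)^2+\tau^2.$$
From $(p,\tau)=(0,1)$, the two steps give $\beta\to1/2$ and then $p\to-1/10$. A tangent vector of length $\varepsilon$ is thus sent to one whose length stays away from zero. For small $\varepsilon$, $\mathcal F_0$ is not a contraction in the angle metric on any neighbourhood of $b$.

## 5. Conclusion

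White noise and persistent excitation do not make normalized alternating least squares a global contraction. For long records they do make it a contraction, in a metric equivalent to the angle, on a set containing all directions with $\sin\theta\le s$, for any fixed $s<2/(\kappa+1)$. Its fixed point there is consistent, and the regression that estimates $d$ also supplies an admissible initial value.
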